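\documentclass[11pt]{article}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}

\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\add}{\mathsf{add}}
\newcommand{\del}{\mathsf{del}}
\newcommand{\Data}{\mathrm{Data}}
\newcommand{\CD}{\mathrm{CD}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\eps}{\varepsilon}

\title{The Price of Retroactivity without Reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

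\begin{document}
\maketitle

\begin{abstract}
A private retroactive algorithm protects every update in its input, and answers as though deleted records had never arrived. Kaplan, Kohen, Mansour, Nissim, and Stemmer showed that this combination has a price: for counting distinct elements over $T$ rounds, it forces error $\Omega(T^{1/4})$ even on inputs with no deletions, where privacy alone permits polylogarithmic error. Their proof rests on the robust LP decoding theorem of Dwork, McSherry, and Talwar.

We give a short, self-contained proof that involves no decoding. It clips the errors of the algorithm and correlates them with one column of a Hadamard matrix. The proof gives explicit constants, and it applies to $(\eps,\delta)$-privacy and per round failure probability $\beta$ whenever $\beta+\delta<1$, which is the largest possible range.
\end{abstract}

\section{Introduction}\label{sec:intro}

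The goal of machine unlearning \cite{CY15} is to make a system behave, after a record is deleted, as it would have without that record. Kaplan et al.~\cite{KKMNS26} identified this goal with the older notion of \emph{retroactivity} \cite{DIL07}, and studied algorithms that are both retroactive and differentially private under continual observation \cite{DMNS06,DNPR10}. Their guiding question was whether retroactivity costs any accuracy beyond what privacy already costs.

For several tasks they showed by direct constructions that it does not. Our subject is their impossibility theorem \cite[Theorem~6.4]{KKMNS26}, which shows that sometimes it does. The task is CountDistinct, in which the algorithm tracks the number of different values in the current data. Jain et al.~\cite{JKRSS23} gave a private algorithm whose error adapts to the input, and is polylogarithmic in the horizon $T$ on insertion only sequences. The theorem says that a private \emph{retroactive} algorithm has error $\Omega(T^{1/4})$ already on such sequences.

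One half of the proof is easy: retroactivity carries accuracy over from insertion only sequences to all sequences. However, it does so one round at a time, so a typical execution may contain a constant fraction of arbitrarily wrong answers. The other half must contradict privacy in spite of these answers. This is where the difficulty lies, and \cite{KKMNS26} resolve it by invoking the theorem that linear programming reconstructs a database from partly corrupted answers to random queries \cite[Theorem~23]{DMT07}.

\begin{question}\label{q:main}
Can the lower bound be proved directly, without a robust reconstruction theorem?
\end{question}

\subsection{Our contributions}\label{subsec:contributions}

We answer Question~\ref{q:main} affirmatively, with a proof that relies on no outside result beyond the Cauchy--Schwarz inequality.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
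Consider an $(\eps,\delta)$-private retroactive algorithm for CountDistinct over a universe of size at least $\sqrt T$. If, on insertion only sequences, each of its answers has error at most $\alpha$ with probability at least $1-\beta$, then
\[
\alpha+1\;\ge\;\frac{1-\beta-\delta}{4(1+e^{\eps})}\cdot T^{1/4}.
\]
\end{theorem}

The theorem of \cite{KKMNS26} asserts a bound of this order for $\eps=1$ and some positive constants $\beta,\delta$. We recover it as Corollary~\ref{cor:source}.

\paragraph{Clipping in place of decoding.}
A decoder does not know the database, so it cannot tell which answers are wrong. Differential privacy, however, must hold even against an observer who knows the database up to one element. This observer knows the error of every answer up to $1$, and can simply clip it. The clipped errors are bounded whatever the algorithm does, so orthogonality suffices to analyze them. The resulting argument, Lemma~\ref{lem:clip}, replaces both the theorem of \cite{DMT07} and the reconstruction lemma built on it in \cite[Appendix~D]{KKMNS26}.

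\paragraph{The full range of parameters.}
In our argument every accurate answer helps and no wrong answer hurts. Hence the bound holds even when most answers are wrong, up to the threshold $\beta+\delta=1$, at which zero error becomes possible (Remark~\ref{rem:range}). It also holds under marginal approximate retroactivity (Remark~\ref{rem:approx}).

\subsection{Related work}\label{subsec:related}

Our reduction follows earlier work. The input sequences, which load a secret set and then add and delete one query set after another, are those of Jain et al.~\cite{JKRSS23}, who built on Mir et al.~\cite{MMNW11}. The use of retroactivity is the amnesia argument of \cite[Lemma~6.2]{KKMNS26}, and we reprove the case we need. Our contribution is the proof of the one shot lower bound to which these steps lead.

Such one shot bounds go back to Dinur and Nissim \cite{DN03}. The linear program of \cite{DMT07} can be avoided by decoding with exhaustive search; see, e.g., De \cite[Section~6]{De12}. That route needs random queries, an anticoncentration estimate, a Chernoff bound, and a union bound over exponentially many databases. One must then still bound the number of wrong answers and show that reconstruction contradicts privacy. Our proof has none of these steps. Hadamard queries, analyzed by orthogonality, are due to Dwork and Yekhanin \cite{DY08}, and were recently used for continual triangle counting, under simultaneous accuracy, by Raskhodnikova et al.~\cite{RSWZ26}. The Hadamard attack is very simple, but it does not suffice here: it inverts the query matrix, and a single arbitrary answer can ruin the result.

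The closest precedent for our viewpoint is the work of Haitner, Mazor, Silbak, and Tsfadia \cite[Theorem~1.6]{HMST22}. They showed that an observer who knows all but one bit of an $n$ bit database can violate privacy even if only a small fraction of the answers are accurate. Their attack makes $\widetilde O(n^3)$ queries, whereas the exponent $1/4$ requires $O(n)$ queries in the reduction above. Correlation with a truncated vector of residuals also appears in the tracing attacks of Dwork et al.~\cite{DSSUV15}. Lemma~\ref{lem:clip} combines these two ideas with the queries of \cite{DY08}; to our knowledge the combination is new.

Finally, Cohen et al.~\cite{CDKKKNS26} have since shown that retroactivity can also increase the \emph{worst case} error. Their separation is for a different function, and builds on lower bounds for stateless mechanisms.

\section{The model and the definitions}\label{sec:model}

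We work in the model of \cite[Sections~2 and~6]{KKMNS26}. Fix a universe $\X$ and a horizon $T$. In an \emph{input sequence} $S=(u_1,\dots,u_T)$, each round is empty or holds one update. An addition $(\add,x)$ in round $t$ creates the \emph{stamped point} $(t,x)$, and a deletion $(\del,t,x)$ removes this stamped point if it is present. We write $\Data_\ell(S)$ for the stamped points present after round $\ell$. A \emph{dynamic algorithm} $\A$, which may keep state and toss coins, reads $u_\ell$ and then releases $a_\ell\in\R$, for $\ell=1,\dots,T$. In particular, the distribution of $a_\ell$ does not depend on later updates.

\subsection{Privacy}

Two input sequences are \emph{neighboring} if they differ in a single round, which is empty in one of them. For random variables $U,V$, write $U\approx_{(\eps,\delta)}V$ if $\Pr[U\in B]\le e^\eps\Pr[V\in B]+\delta$ for all events $B$, and likewise with $U$ and $V$ exchanged.

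\begin{definition}[Privacy \cite{DMNS06,DNPR10}]\label{def:privacy}
$\A$ is \emph{$(\eps,\delta)$-private} if its full answer sequences satisfy $\A(S)\approx_{(\eps,\delta)}\A(S')$ whenever $S,S'$ are neighboring.
\end{definition}

If $U\approx_{(\eps,\delta)}V$ and $g$ is a measurable function with values in $[0,m]$, then
\begin{equation}\label{eq:dp}
\E\,g(U)\;\le\;e^\eps\,\E\,g(V)+\delta m,
\end{equation}
as one sees by taking $B=\{g>t\}$ and integrating over $t\in[0,m]$.

\subsection{Retroactivity}

\begin{definition}[Retroactivity \cite{DIL07,KKMNS26}]\label{def:retro}
Sequences $S,S'$ \emph{unite at time $i$} if $\Data_\ell(S)=\Data_\ell(S')$ for all $\ell\ge i$. The algorithm $\A$ is \emph{retroactive} if, whenever this happens, $(a_i,\dots,a_T)$ has the same distribution under $S$ as under $S'$.
\end{definition}

\subsection{The CountDistinct task}

Let $\CD(D)$ be the number of different values among the stamped points of $D$. We call $\A$ \emph{$(\alpha,\beta)$-accurate per round} on a class of sequences if
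\[
\Pr\big[\,|a_\ell-\CD(\Data_\ell(S))|\le\alpha\,\big]\;\ge\;1-\beta
\]
for each $S$ in the class and each $\ell\in[T]$. The \emph{maximum flippancy} $w(S)$ \cite{JKRSS23} is the largest number of times that any one value switches between absent and present, all values being initially absent. A sequence is \emph{insertion only} if it has no deletions and at least one addition. Such a sequence has $w(S)=1$.

\section{A one shot lower bound via clipping}\label{sec:clip}

In this section we show that a private mechanism holding a set $Y\subseteq[n]$ cannot estimate the sizes of its unions with $n$ fixed sets much better than to within $\sqrt n$.

\paragraph{The queries.}
Let $n$ be a power of two, and let $H=H_n$ be the Hadamard matrix given by
\[
H_1=(1),\qquad H_{2k}=\begin{pmatrix}H_k&H_k\\H_k&-H_k\end{pmatrix}.
\]
By induction, $H$ is symmetric, $H^2=nI$, and at least half of the entries of each column are $+1$. For $j\in[n]$ let $Q_j=\{v\in[n]:H_{jv}=-1\}$.

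\paragraph{Intuition.}
The vector of clipped errors has entries of size at most $\alpha+1$, so its inner product with a typical column $v$ of $H$ is at most about $(\alpha+1)\sqrt n$. Now keep the answers, and measure their errors against the neighboring set in which $v$ is toggled. Each accurate answer affected by $v$ moves the inner product by one, all in the same direction, for a total of order $n$. By privacy the inner product cannot be small for the true set and large for its neighbor, so $\alpha+1$ is at least of order $\sqrt n$.

\begin{lemma}[Union sizes]\label{lem:clip}
Let $\eps,\delta,\alpha,\beta\ge0$ with $\beta+\delta<1$. Let $M$ be a randomized map from sets $Y\subseteq[n]$ to $\R^n$ such that
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=3pt]
\item $M(Y)\approx_{(\eps,\delta)}M(Y')$ whenever $Y,Y'$ differ in one element, and
\item for every $Y$ and $j$, the answer $M(Y)_j$ is within $\alpha$ of $|Y\cup Q_j|$ with probability at least $1-\beta$.
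\end{enumerate}
Then
\[
\alpha+1\;\ge\;\frac{1-\beta-\delta}{2(1+e^\eps)}\cdot\sqrt n.
\]
\end{lemma}

\begin{proof}
Let $\clip(r)$ be the point of $[-\alpha-1,\alpha+1]$ closest to $r$. For $v\in[n]$, $Y\subseteq[n]$, and $b\in\R^n$, define the \emph{score}
\[
s_v(Y,b)\;=\;\sum_{j=1}^n H_{jv}\,\clip\big(|Y\cup Q_j|-b_j\big).
\]
In the expectations below, $Y$ is a uniformly random subset of $[n]$ and $b$ is drawn from $M(Y)$.

\emph{Orthogonality.} Since $\|H^{\top}z\|_2^2=n\|z\|_2^2$ for all $z$, we always have $\sum_v s_v(Y,b)^2\le n^2(\alpha+1)^2$. By Cauchy--Schwarz, $\frac1n\sum_v|s_v(Y,b)|\le(\alpha+1)\sqrt n$. Taking expectations, we can fix an element $v$ with
\[
\mu\;:=\;\E\,|s_v(Y,b)|\;\le\;(\alpha+1)\sqrt n.
\]
Let $Y'=Y\triangle\{v\}$, let $J=\{j:H_{jv}=1\}=\{j:v\notin Q_j\}$, and let $m=|J|\ge n/2$.

\emph{Accuracy.} Write $r_j=|Y\cup Q_j|-b_j$, and let $G$ be the number of $j\in J$ with $|r_j|\le\alpha$. By (ii), $\E\,G\ge(1-\beta)m$. Replacing $Y$ by $Y'$ leaves $|Y\cup Q_j|$ unchanged for $j\notin J$, and changes it by the same amount $\sigma=|Y'|-|Y|\in\{-1,1\}$ for all $j\in J$. Hence
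\[
\sigma\big(s_v(Y',b)-s_v(Y,b)\big)\;=\;\sum_{j\in J}\sigma\big(\clip(r_j+\sigma)-\clip(r_j)\big)\;\ge\;G.
\]
Indeed, every summand is nonnegative because $\clip$ is monotone, and it equals $1$ if $|r_j|\le\alpha$. As also $G\le m$, we get
\begin{equation}\label{eq:G}
G\;\le\;|s_v(Y,b)|+\min\big\{m,\,|s_v(Y',b)|\big\}.
\end{equation}

\emph{Privacy.} For each fixed $Y$, condition (i) lets us apply \eqref{eq:dp} to $M(Y)$ and $M(Y')$, with the function $g=\min\{m,|s_v(Y',\cdot)|\}$. Averaging over $Y$, and using that $Y'$ is uniform too,
\[
\E\min\big\{m,\,|s_v(Y',b)|\big\}\;\le\;e^\eps\,\E\,\big|s_v(Y',M(Y'))\big|+\delta m\;=\;e^\eps\mu+\delta m.
\]
So the expectation of \eqref{eq:G} gives $(1-\beta)m\le(1+e^\eps)\mu+\delta m$. The lemma follows from $m\ge n/2$ and $\mu\le(\alpha+1)\sqrt n$.
\end{proof}

\section{The price of retroactivity for CountDistinct}\label{sec:price}

We now place the queries of Section~\ref{sec:clip} in an input sequence, in the manner of \cite{JKRSS23,KKMNS26}.

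\paragraph{The construction.}
Let $n$ be a power of two with $2n\le\min\{|\X|,\sqrt T\}$, and identify $[n]$ with a subset of $\X$. For $Y\subseteq[n]$, the sequence $S(Y)$ has the following updates, and all its other rounds are empty.
\begin{itemize}[itemsep=1pt,topsep=3pt]
\item \emph{The secret.} Each $v\in Y$ is added in round $v$.
\item \emph{Block $j$, for $j=1,\dots,n$.} Each $v\in Q_j$ is added in round $(2j-1)n+v$, and this stamped point is deleted in round $2jn+v$.
\end{itemize}
This takes $(2n+1)n\le T$ rounds, with at most one update in each. After round $2jn$, the values present are exactly those of $Y\cup Q_j$.

\begin{theorem}\label{thm:main}
Let $\eps,\delta,\alpha,\beta\ge0$ with $\beta+\delta<1$. Let $\A$ be an $(\eps,\delta)$-private (Definition~\ref{def:privacy}) and retroactive (Definition~\ref{def:retro}) algorithm for CountDistinct that is $(\alpha,\beta)$-accurate per round on insertion only sequences. Then
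\[
\alpha+1\;\ge\;\frac{1-\beta-\delta}{4(1+e^{\eps})}\cdot\min\big\{|\X|^{1/2},\,T^{1/4}\big\}.
\]
\end{theorem}

\begin{proof}
Let $N=\min\{|\X|,\sqrt T\}$. If $N<2$, the right hand side is below $1$ and there is nothing to prove. Otherwise let $n$ be the largest power of two with $2n\le N$, so that $\sqrt n>\sqrt N/2$. Let $M(Y)$ consist of the answers of $\A$ on $S(Y)$ in rounds $2n,4n,\dots,2n^2$. It suffices to check the two conditions of Lemma~\ref{lem:clip}.

\emph{Privacy.} The sequences $S(Y)$ and $S(Y\triangle\{v\})$ differ only in round $v$, which is empty in one of them. They are thus neighboring, and (i) holds.

\emph{Accuracy.} Fix $Y$ and $j$, and let $\ell=2jn<T$. Let $S'$ agree with $S(Y)$ through round $\ell$ and add the value $1$ in every later round. Let $S''$ be $S'$ with the rounds of blocks $1,\dots,j-1$ made empty. Each of these blocks deletes exactly what it adds, so $S'$ and $S''$ unite at time $\ell$. The distribution of $a_\ell$ is therefore the same under $S(Y)$ and $S'$, which share their first $\ell$ rounds, and the same under $S'$ and $S''$, by retroactivity. Since $S''$ is insertion only and $\CD(\Data_\ell(S''))=|Y\cup Q_j|$, condition (ii) holds.
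\end{proof}

The theorem of Kaplan et al.\ is a special case.\footnote{They assume a large universe, and their proof uses $\Theta(\sqrt T)$ values. By Theorem~\ref{thm:main}, any universe of size $\Omega(\sqrt T)$ suffices here as well, with only the constant $1/40$ affected.}

\begin{corollary}[{\cite[Theorem~6.4]{KKMNS26}}, with explicit constants]\label{cor:source}
Let $T$ be sufficiently large and let $|\X|\ge\sqrt T$. Let $\A$ be a $(1,\frac1{10})$-private retroactive algorithm, and let $f$ be any function such that
\[
\Pr\big[\,|a_\ell-\CD(\Data_\ell(S))|>f(w(S))\,\big]\;\le\;\tfrac12
\]
for all input sequences $S$ and rounds $\ell$. Then $f(1)\ge T^{1/4}/40$.
\end{corollary}

\begin{proof}
Insertion only sequences have $w(S)=1$, so $\A$ is $(f(1),\frac12)$-accurate per round on them, and in particular $f(1)\ge0$. Theorem~\ref{thm:main} gives $f(1)+1\ge T^{1/4}/(10(1+e))\ge T^{1/4}/38$, which implies the claim once $T^{1/4}\ge760$.
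\end{proof}

\begin{remark}[Without retroactivity]\label{rem:worst}
If $\A$ is $(\alpha,\beta)$-accurate per round on \emph{all} sequences, then condition (ii) is immediate, and the same bound follows from privacy alone. This reproves the marginal worst case bound \cite[Theorem~6.3]{KKMNS26}.
\end{remark}

\begin{remark}[The condition $\beta+\delta<1$ is necessary]\label{rem:range}
Consider the algorithm that tosses one coin before the first round. With probability $\delta$ it releases the exact count in every round, and otherwise it always releases $0$. It is $(0,\delta)$-private and retroactive, and it is $(0,\beta)$-accurate per round for every $\beta\ge1-\delta$.
\end{remark}

\begin{remark}[Approximate retroactivity]\label{rem:approx}
Suppose that $\A$ is only $(\rho,\eta)$-marginally approximately retroactive \cite{KKMNS26}: for sequences that unite at time $i$, the two distributions of each single answer $a_\ell$ with $\ell\ge i$ are related by $\approx_{(\rho,\eta)}$. The comparison of $S'$ with $S''$ then gives condition (ii) with success probability $p=e^{-\rho}(1-\beta-\eta)$. So whenever $p>\delta$, Theorem~\ref{thm:main} holds with $p-\delta$ in place of $1-\beta-\delta$.
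\end{remark}

{\small
\newcommand{\etalchar}[1]{$^{#1}$}
}

\end{document}
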